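# Gradient Penalties Trade Sample Quality for Stability, and R1 Alone Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-centered gradient penalties are known to make adversarial training locally convergent when the critic sees the exact data distribution. We show that the picture changes once it sees a finite sample, however large. Our setting has data on a low-dimensional support, a realizable nonlinear generator, and a critic that is linear in features rich enough to describe the support. We prove that the penalties force the generator off the support: the off-support error times the size of the critic is at least of order $n^{-1/2}$ for $n$ samples. With the penalty on real data alone (R1), no stationary point survives near the true generator. Under a positivity condition on the features, full-batch R1 training then collapses from almost every initialization, at every small constant step size. Finally, we show that removing the penalty, or centering it at a running average of the critic, gives local linear convergence to a generator that lies exactly on the support.

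## 1 Introduction

The local theory of Generative Adversarial Networks (GAN) [1] gives a clear recommendation. Unregularized training is locally stable for absolutely continuous distributions [2], but it can cycle when the data have a low-dimensional support [3]. Penalizing the critic's input gradient [4] on real samples (R1) or on generated samples (R2) restores local convergence [3, 5]. These guarantees assume that the distribution shown to the critic is exactly one that the generator can produce.

Two experimental findings lie outside this theory. First, stabilizing with a penalty can cost sample quality [6]. Second, R1 alone can diverge where R1 and R2 together succeed [5], although the theory says that either suffices. We derive both phenomena by making one change to the realizable setting: the critic sees $n$ independent samples. Under the assumptions of section 2, the following holds with probability tending to one.

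| Penalty | Training | Off-support error |
|---|---|---|
| R1 | collapses from almost every initialization (theorem 3.3) | small for at least order $n/h^4$ steps of size $h$ (proposition 3.4) |
| R1 + R2, equal weights | locally convergent (proposition 3.5) | of order $n^{-1/2}$ |
| none, or recentered | locally convergent (theorem 3.7) | exactly zero in the limit |

### 1.1 Discussion on the critic's slope across the support

Our starting point is a hypothesis of Tsirigotis et al. [7], which motivated their XORGAN objectives. They suggested that penalties harm quality because a critic with zero gradient on the support distinguishes poorly between the support and points close to it. They left open whether such a limitation exists.

The mechanism we find is the following. Sampling error gives the critic a slope *along* the support. The generator's parameters couple motion along the support to motion across it, so this slope produces an outward force. An unpenalized critic cancels the force with a slope *across* the support, which acts as a Lagrange multiplier. A penalty suppresses that slope. The critic can then resist only through curvature, which acts like a spring and needs a nonzero displacement. R1 does not penalize curvature, so the spring stiffens until the step size can no longer resolve it.

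Earlier work attributes the failure of R1 to initialization far from equilibrium or to memorization of samples [5]; see also [8]. Our mechanism needs neither. Farnia and Ozdaglar [9] give non-realizable GANs without Nash equilibria. Here the model is realizable, even stationary points are absent, and the penalty is what removes them. The recentered penalty adapts ideas from the proximal method of multipliers [10], historical averaging [11] and Sobolev proximal training [9]. The stabilizing effect of curvature is discussed in [12, 13].

## 2 Methodology

The latent variable $Z$ has compact support, and $G_\theta(z)\in\mathbb R^d$ is real-analytic in $(\theta,z)$, with $\theta\in\mathbb R^p$. Let $Q_\theta:=G_\theta\#Z$. The target is $P=Q_0$, with support $M$. The critic is $C_\psi=\psi\cdot\varphi$, where $\varphi:\mathbb R^d\to\mathbb R^m$ is real-analytic and its span contains the constants.

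The critic is shown a probability measure $\hat P$ on $M$, for example an empirical measure. With $\sigma$ the sigmoid, the critic and the non-saturating generator maximize, respectively,

$$L=\mathbb E_{\hat P}\log\sigma(C_\psi)+\mathbb E_{Q_\theta}\log\sigma(-C_\psi)-\tfrac{\gamma_1}{2}\mathbb E_{\hat P}|\nabla C_\psi|^2-\tfrac{\gamma_2}{2}\mathbb E_{Q_\theta}|\nabla C_\psi|^2,\qquad V=\mathbb E_{Q_\theta}\log\sigma(C_\psi). \tag{1}$$

Here $\gamma_1,\gamma_2\ge0$, and we put $\gamma:=\gamma_1+\gamma_2$. Training uses simultaneous exact gradient steps:

$$\theta_{k+1}=\theta_k+h\nabla_\theta V(\theta_k,\psi_k),\qquad \psi_{k+1}=\psi_k+h\nabla_\psi L(\theta_k,\psi_k). \tag{2}$$

Writing $d_M$ for the distance to $M$, we measure sample quality by the *off-support error*

$$e(\theta):=\big(\mathbb E_{Q_\theta}d_M^2\big)^{1/2},\qquad \Theta:=\{\theta: e(\theta)=0\}.$$

We will use the matrices

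$$A:=\partial_\theta\,\mathbb E_{Q_\theta}\varphi\big|_{\theta=0},\qquad \Sigma:=\mathbb E_P\,\varphi\varphi^T,\qquad \Gamma:=\mathbb E_P\,D\varphi\,D\varphi^T,$$

and $\hat\Gamma$, the analogue of $\Gamma$ under $\hat P$. The space $N:=\ker\Sigma$ consists of the critics that vanish on $M$. The space $F:=N\cap\ker\Gamma$ consists of the *flat* critics, whose gradient also vanishes there. We always decompose $\psi=c+\kappa$ with $c\in F^\perp$ and $\kappa\in F$. Orthogonal projections are denoted by $\Pi$.

The first two assumptions are in force throughout. The others are invoked where needed.

- **(A1) Identifiability.** $A$ is injective.
- **(A2) The critic detects departures from $M$.** Near $0$, $\Theta$ is a smooth manifold, and its tangent space at $0$ is $T:=(A^TN)^\perp$.
- **(A3) Coupling.** Some critic $c$ satisfies $\Gamma c\perp N$ and $0\ne A^Tc\in T^\perp$. Informally, a slope along $M$ can push the generator off $\Theta$.
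- **(A4) Barrier.** Some $\rho\in F$ satisfies $C_\rho\ge d_M^2$ near $M$.
- **(A4+) Positivity.** For some $\alpha>0$ and all $x,y$ near $M$, we have $\Pi_F\varphi(x)\cdot\Pi_F\varphi(y)\ge\alpha\, d_M(x)^2d_M(y)^2$. Fixing $y\notin M$ shows that this implies (A4).
- **(A5) Single barrier.** (A4) holds with $F=\mathbb R\rho$. Moreover, for each $\theta$ there is $\nu\in N$ with $\nabla C_\nu(x)=\nabla^2C_\rho(x)\,\partial_\theta G_0(z)\theta$ whenever $x=G_0(z)$ and $z\in\operatorname{supp}Z$.

All of them hold when one learns the center of a sphere with quartic polynomial critics. Assumptions (A1)–(A4) hold for the location model on any smooth compact algebraic manifold of positive dimension, and (A4+) holds there after rescaling one feature (remark 5.1).

Put $b:=\mathbb E_{\hat P}\varphi-\mathbb E_P\varphi$, $\delta:=|b|$ and $\omega:=W_1(\hat P,P)$. **Every statement about (2) is made for $0<h\le h_0$ and $\omega\le\omega_0$.** The positive constants $h_0,\omega_0,\alpha,K$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the model and the objective. They never depend on $h$, $\hat P$ or $k$, and $\alpha,K$ may change from line to line. Note that $\delta\lesssim\omega$, and that $\omega\to0$ almost surely for empirical measures.

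## 3 Theoretical Results

### 3.1 The Trade-off Between Quality and Stability

Near $0$, write $\Theta$ as the graph of $g:T\to T^\perp$, with $g(0)=0$ and $Dg(0)=0$. We use the coordinates

$$\theta=a+u,\qquad a=t+g(t)\in\Theta,\qquad t\in T,\quad u\in T^\perp .$$

For $y=G_\theta(z)$ and $\kappa\in F$,

$$e(\theta)\asymp|u|,\qquad |C_\kappa(y)|\lesssim|\kappa||u|^2,\qquad|\nabla C_\kappa(y)|\lesssim|\kappa||u|. \tag{3}$$

The upper bounds hold because $G_a(z)\in M$. For the lower bound on $e$, note that $|\Pi_N\varphi|\lesssim d_M$, that $\Pi_N\mathbb E_{Q_\theta}\varphi=\Pi_NAu+O(|\theta||u|)$, and that $\ker\Pi_NA=T$.

We also need a standard fact (cf. [2, 3]). If $B$ is injective, $S\succ0$ and $H\succeq0$, then

$$\begin{pmatrix}-H&B^T\\-B&-S\end{pmatrix} \tag{4}$$

is Hurwitz. Indeed, along its flow the form $|\theta|^2+|c|^2+\eta\,c\cdot B\theta$ has derivative at most $-2c\cdot Sc-\eta|B\theta|^2+\eta\,O(|c|^2+|c||\theta|)$. For small $\eta>0$ this is a strict Lyapunov function, common to all $H\succeq0$ in a bounded set.

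Let $\gamma>0$. Then $S:=\frac12\Sigma+\gamma\Gamma$ is positive definite on $F^\perp$, which contains the range of $A$. If $\hat P=P$, every point of $\{0\}\times F$ is stationary. The transverse Jacobian at the origin is (4) with $H=0$ and $B=A/2$. This gives the local convergence established in [3].

For general $\hat P$, set $\xi=(t,c)$ and consider the field obtained by holding the generator on $\Theta$:

$$X(\xi):=\big(\Pi_T\nabla_\theta V(a,c),\ \Pi_{F^\perp}\nabla_\psi L(a,c)\big).$$

**Lemma 3.1 (*Outward force*)**

Let $\gamma>0$. Then $X$ has a unique zero $\xi^\circ$ near the origin, and $|\xi^\circ|\lesssim\delta$. Define

$$\mu:=\nabla_\theta V(a^\circ,c^\circ)\in T^\perp .$$

If (A3) holds and $\hat P$ is the empirical measure of $n$ independent samples from $P$, then $\sqrt n\,\mu$ converges in law to an almost surely nonzero Gaussian vector. In particular, $\mu\neq0$ with probability tending to one.

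*Proof:* Expanding (1) gives

$$X(\xi)=(0,\tfrac12b)+J\xi+O\big((\omega+|\xi|)|\xi|\big),\qquad J\xi:=\big(\tfrac12\Pi_TA^Tc,\ -\tfrac12At-Sc\big), \tag{5}$$

and $DX=J+O(\omega+|\xi|)$. The matrix $J$ has the form (4), so the inverse function theorem gives $\xi^\circ$. Moreover $\mu=\Lambda b+O(\omega\delta)$, where $\Lambda b:=\frac12A^Tc$ for the solution of $J(t,c)=-(0,\frac12b)$.

The Gaussian limit of $\sqrt n\,b$ has as its support the orthogonal complement of the critics that are constant on $M$. It remains to show that $\Lambda$ does not vanish on this space.

Take $c$ from (A3), subtract a constant so that $\mathbb E_PC_c=0$, and project onto $F^\perp$. Neither operation changes $\Gamma c$ or $A^Tc$. The vector $b':=2Sc$ is orthogonal to $N$ and to the constants. Since $J(0,c)=-(0,\frac12b')$, we get $\Lambda b'=\frac12A^Tc\ne0$. □

**Theorem 3.2 (*Quality–stability trade-off*)**

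Let $\gamma>0$. There is a constant $r>0$ such that, if $|\theta_j|\le r$ and $|c_j|\le r$ for $0\le j\le k$, then

$$\frac1k\sum_{j<k}(1+|\kappa_j|)\,e(\theta_j)\ \ge\ \alpha|\mu|-\frac{K}{hk}. \tag{6}$$

In particular, every stationary point in this region satisfies $e(\theta)\ge\alpha|\mu|/(1+|\kappa|)$.

Thus, when $\mu\ne0$, a penalized run in this region can approach the support only if its critic is unbounded.

*Proof:* Let $\varepsilon_j:=(1+|\kappa_j|)|u_j|$. The real-data terms of (1) do not depend on $\kappa$, and $\sigma$ is bounded and Lipschitz. By (3), replacing $(\theta_j,\psi_j)$ with $(a_j,c_j)$ therefore changes $\nabla_\theta V$ and $\nabla_\psi L$ by $O(\varepsilon_j)$.

Choose a norm with $\|I+hJ\|\le1-2\alpha h$ for small $h$. For small $r$ and $\omega_0$,

$$\|\xi_{j+1}-\xi^\circ\|\le(1-\alpha h)\|\xi_j-\xi^\circ\|+Kh\varepsilon_j .$$

Summing gives $h\sum_{j<k}|\xi_j-\xi^\circ|\lesssim1+h\sum_{j<k}\varepsilon_j$. On the other hand,

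$$\theta_k-\theta_0=hk\mu+O\Big(h\sum_{j<k}\big(|\xi_j-\xi^\circ|+\varepsilon_j\big)\Big).$$

Hence $hk|\mu|\lesssim1+h\sum_{j<k}\varepsilon_j$, which is (6). The update rule for $\kappa$ was not used. □

### 3.2 Stability Analysis of Penalized Training

Our main result shows that R1 obtains neither side of this trade-off.

**Theorem 3.3 (*Collapse of R1 training*)**

Let $\gamma_1>0=\gamma_2$ and assume (A4). There is a radius $r_1>0$, independent of $h$ and $\hat P$, such that the following hold whenever $\mu\ne0$.

1. There is no stationary point with $|\theta|\le r_1$. Every run with $\limsup_k|\theta_k|<r_1$ has $|\psi_k|\to\infty$.
2. Under (A4+), for Lebesgue-almost every $(\theta_0,\psi_0)\in\mathbb R^p\times\mathbb R^m$,
$$\limsup_{k\to\infty}|\theta_k|\ge r_1 .$$

By *collapse* we mean the second conclusion. The generator is infinitely often a fixed distance from the truth, and this distance shrinks neither with more data nor with smaller steps. The next result shows that the failure can be preceded by a long period of apparently successful training.

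**Proposition 3.4 (*Cube-root growth before collapse*)**

In the setting of theorem 3.3(2), let $|\theta_0|+|\psi_0|\le\delta$. For all $k\le\alpha h^{-4}\delta^{-2}$,

$$|\theta_k|+|c_k|\lesssim\delta,\qquad e(\theta_k)\lesssim\frac{\delta}{1+|\kappa_k|},\qquad|\mu|^2hk\ \lesssim\ (1+|\kappa_k|)^3\ \lesssim\ 1+\delta^2hk .$$

For empirical measures under (A3), both $\delta$ and $|\mu|$ are of order $n^{-1/2}$. So for order $n/h^4$ steps the critic's curvature grows like $(hk/n)^{1/3}$, while its values and gradients on real data stay small. Penalizing generated samples as well can stop this growth, at the price dictated by (6).

**Proposition 3.5 (*R1 + R2 is stable and off the support*)**

Let $\gamma_1=\gamma_2>0$, assume (A3) and (A5), and let $\hat P$ be empirical. With probability tending to one, (2) has a locally exponentially stable stationary point near the origin, and at this point $e(\theta)\asymp|\mu|$.

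In the sphere example this gives $Q_\theta(M)=0$: almost no generated sample lies on the support.

### 3.3 Objectives Without the Trade-off

**Definition 3.6 (*Recentered objective*)**

For $\bar\gamma\ge0$ and $\beta>0$, replace the penalties in (1) by

$$-\tfrac{\bar\gamma}2\,\mathbb E_{\hat P}|\nabla C_\psi-\nabla C_{\bar\psi}|^2,\qquad\text{where}\quad\bar\psi_{k+1}=\bar\psi_k+h\beta(\psi_k-\bar\psi_k).$$

The case $\bar\gamma=0$ is the unregularized GAN.

**Theorem 3.7 (*Convergence exactly onto the support*)**

Suppose that either

- (a) $\bar\gamma>0$ and $\kappa^*=0$, or
- (b) $\bar\gamma=0$, (A4) holds, and $\kappa^*=-s\rho$ for a fixed $s>0$, on which the constants may depend.

There is a neighborhood of $(\theta,\psi,\bar\psi)=(0,\kappa^*,\kappa^*)$, independent of $h$ and $\hat P$, from which training converges at rate $(1-\alpha h)^k$. The limit satisfies

$$e(\theta_\infty)=0,\qquad|\theta_\infty|\lesssim\delta .$$

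Combining case (b) with theorem 3.3(2) gives an open set of initializations on which unregularized training converges. From almost every one of them, the same training with R1 added collapses.

Theorems 3.3 and 3.7 and propositions 3.4 and 3.5 are proved in section 5.

## 4 Conclusions and Future Work

In our setting the limitation suspected in [7] is real, and its cause is that the penalty is centered at zero. The local convergence of R1 on low-dimensional data can also be destroyed by arbitrarily small sampling error. This agrees qualitatively with the contrast between R1 and R1 + R2 in [5], and with reports that training deteriorates earlier on smaller datasets [14]. We have not tested whether the same mechanism operates in those experiments.

Several questions remain open. Our dynamical results concern exact gradients and critics that are linear in finitely many features, although proposition 5.2 shows that stationary points can be absent for unrestricted critics too. Without (A4+) we prove only that the generator leaves or the critic diverges. We bound the time of collapse only from below. Finally, it would be interesting to know whether theorem 3.7 holds for the XORGAN generator objective, whose equilibria also leave the slope across the support free.

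## 5 Supplementary Material

### 5.1 Remarks on the Assumptions

**Remark 5.1 (*Algebraic supports*)**

Let $M=\operatorname{supp}P$ be a compact manifold of positive dimension, cut out by polynomials $q_i$ whose gradients span its normal spaces. Let the critics be all polynomials of degree at most $D$, where $D\ge2\max_i\deg q_i$. Take $G_\theta(z)=z+\theta$ with $Z\sim P$.

- (A1) follows from the linear features.
- For (A2), compactness gives $\Theta=\{0\}$. For $\theta\ne0$, the critic $C_\nu=\sum_iq_i\,(\theta\cdot\nabla q_i)$ lies in $N$, and $\theta\cdot A^T\nu=\mathbb E_P\sum_i(\theta\cdot\nabla q_i)^2$. This is positive because $\theta$ is normal to $M$ where $\theta\cdot x$ is maximal. So $T=\{0\}$.
- For (A3), take a unit vector $\tau$ tangent to $M$ at some point. Let $C_c$ be $\tau\cdot x$ minus a $\Gamma$-orthogonal projection of it onto $N$. Then $\tau\cdot A^Tc=\mathbb E_P|\nabla C_c|^2$, which is positive because $\tau\cdot\nabla C_c=1$ at that point.
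- (A4) holds with $C_\rho$ a multiple of $\sum_iq_i^2$.
- For (A4+), choose a basis of features containing $\lambda C_\rho$. The kernel in (A4+) is then $\lambda^2C_\rho(x)C_\rho(y)$ plus a term $O(d_M(x)^2d_M(y)^2)$ independent of $\lambda$. Any large $\lambda$ works.

For the unit sphere with $d\ge2$ and $D=4$, the space $F$ is spanned by $(|x|^2-1)^2$. So (A4+) holds in every basis, and (A5) holds with $C_\nu=\theta\cdot\nabla C_\rho$.

**Proposition 5.2 (*No stationary point for unrestricted critics*)**

Let $P$ be uniform on the unit sphere in $\mathbb R^d$, $d\ge2$, and let $G_\theta(z)=z+\theta$ with $Z\sim P$. Let $\hat P=w(x_1)P$, with $w$ smooth, positive and strictly increasing; $\hat P$ need not be close to $P$. If $\gamma_1>0=\gamma_2$, there is no pair $(\theta,C)$ with $C\in C^2(\mathbb R^d)$ at which $\nabla_\theta V=0$ and $L$ is stationary under all polynomial variations of $C$.

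*Proof:* Suppose such a pair exists, and let $q=|x|^2-1$. The variation $q^2$ gives $\mathbb E_{Q_\theta}[\sigma(C)q^2]=0$, so $\theta=0$. Variations by multiples of $q$ then give $x\cdot\nabla C=0$ on $M$. Hence, on the sphere,

$$\gamma_1\operatorname{div}(w\nabla C)=\sigma(-C)(e^C-w).$$

By strict concavity of the objective this equation has at most one solution. By symmetry, $C=U(\vartheta)$ on $M$, where $x_1=\cos\vartheta$.

The flux $\Phi=w\sin^{d-2}\!\vartheta\;U'$ vanishes at $0$ and $\pi$, and $\Phi'$ has the sign of $e^U-w$. On a maximal interval where $\Phi>0$, the function $e^U-w$ increases strictly. So $\Phi'$ can change sign there only from negative to positive. This is impossible for a positive function that vanishes at both ends.

Thus $U'\le0$, and $U$ is not constant because $w$ is not. Therefore $\partial_{\theta_1}V=-\mathbb E_P[\sigma(-C)U'\sin\vartheta]>0$, a contradiction. □

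### 5.2 Proofs about the Collapse of R1 Training

Here $\gamma=\gamma_1$ and $\gamma_2=0$. Fix $r\le1$ as in theorem 3.2. We then take $r_1$ and $\omega_0$ small compared with $r$, and $h_0$ small compared with $r^2$. The flat component evolves by

$$\kappa_{k+1}-\kappa_k=-h\,\mathbb E_{Q_{\theta_k}}\big[\sigma(C_{\psi_k})\,\Pi_F\varphi\big]. \tag{7}$$

Use $|\Pi_F\varphi|\lesssim d_M^2$ for an upper bound, and pair (7) with $\rho$ for a lower bound. As long as $|\theta_j|\le r_1$, this gives

$$|\kappa_k-\kappa_0|\asymp s_k:=h\sum_{j<k}\mathbb E_{Q_{\theta_j}}\big[\sigma(C_{\psi_j})\,d_M^2\big]. \tag{8}$$

The sequence $s_k$ is nondecreasing.

**Lemma 5.3 (*Control of the non-flat component*)**

Suppose $|\theta_k|\le r_1$ for all $k$, and let $B_k:=\mathbb E_{Q_{\theta_k}}\big[(\sigma(C_{c_k})-\sigma(C_{\psi_k}))\,C_{c_k}\big]$. There is a constant $\alpha_1>0$ such that:

- (a) if $B_k-\frac14\alpha_1r|c_k|$ is bounded above, then $c_k$ is bounded;
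- (b) if $B_k\to0$, then $|c_k|\le r$ for all large $k$.

*Proof:* The functions $s\mapsto s\,\sigma(\pm s)$ are Lipschitz, so

$$c\cdot\nabla_\psi L=-\mathbb E_P\big[C_c\tanh(C_c/2)\big]-\gamma\,c\cdot\hat\Gamma c+B+O\big((\omega+r_1)|c|\big).$$

We have $s\tanh(s/2)\gtrsim\min(|s|,s^2)$, and $\Sigma+\hat\Gamma$ is uniformly positive definite on $F^\perp$. Therefore

$$\mathbb E_P\big[C_c\tanh(C_c/2)\big]+\tfrac\gamma2\,c\cdot\hat\Gamma c\gtrsim\min(|c|,|c|^2).$$

Also $|\nabla_\psi L|^2\lesssim1+c\cdot\hat\Gamma c$. With our choice of $r_1,\omega_0,h_0$, these estimates give

$$|c_{k+1}|^2\le|c_k|^2-\alpha_1hr|c_k|+2hB_k\qquad\text{if }|c_k|\ge r/2,$$

and $|c_{k+1}|\le r$ if $|c_k|\le r/2$. Both claims follow. □

*Proof of theorem 3.3(1):* Discarding finitely many steps, suppose $|\theta_k|\le r_1$ for all $k$. Assume for contradiction that $s_k$ is bounded.

Then $\kappa_k$ is bounded by (8). The quantity $|s|\,|\sigma(s)-\sigma(s+s')|$ is bounded uniformly in $s$ when $s'$ is bounded. So $B_k$ is bounded, and by lemma 5.3(a) so is $c_k$.

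The weights $\sigma(C_{\psi_k})$ in (8) are then bounded below, which gives $\sum_ke(\theta_k)^2<\infty$. By (3), $B_k\to0$, so eventually $|c_k|\le r$. Theorem 3.2, applied to a tail of the run, now forces $\mu=0$.

This contradiction shows that $s_k\to\infty$, so $|\kappa_k|\to\infty$. In particular the run cannot be constant. □

For the second part we need two preparations. First, let $H_z(\kappa)$ be the Hessian of $\theta\mapsto C_\kappa(G_\theta(z))$ at $0$. If $\kappa\in F$ and $C_\kappa\le-\alpha|\kappa|d_M^2$ near $M$, then

$$H_z(\kappa)\preceq0,\qquad H_z(\kappa)\,T=0,\qquad-u\cdot\mathbb EH_Z(\kappa)\,u\asymp|\kappa||u|^2\quad(u\in T^\perp). \tag{9}$$

The first property holds because $0$ is a local maximum. The second holds because the gradient vanishes along $\Theta$. The third follows from (3).

Second, under (A4+) and by (7), there is a constant $\alpha_0>0$ such that $C_{\kappa_k-\kappa_0}\le-2\alpha_0|\kappa_k-\kappa_0|d_M^2$ on a fixed neighborhood of $M$. Define the convex cone

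$$\mathcal K:=\{\kappa\in F:\ C_\kappa\le-\alpha_0|\kappa|d_M^2\text{ on that neighborhood}\}.$$

Then $\kappa_k\in\mathcal K$ whenever $|\kappa_k|$ is a large enough multiple of $|\kappa_0|$.

**Lemma 5.4 (*Runs that do not collapse*)**

Assume (A4+) and $\mu\neq0$. There is a constant $K_0$ such that, for every $R$, each run with $\limsup_k|\theta_k|<r_1$ eventually stays in

$$\mathcal R_R:=\{|\theta|\le r_1,\ |c|\le r,\ \kappa\in\mathcal K,\ |\kappa|\ge R,\ |\kappa||u|\le K_0/h\}.$$

*Proof:* By the proof of part (1), $|\kappa_k|\to\infty$. So we may assume that $|\theta_k|\le r_1$ and $\kappa_k\in\mathcal K$ for all $k$. We omit the index and put $Y:=\mathbb E_{Q_\theta}[\sigma(-C_\psi)|C_\kappa|]$.

For each $z$, the function $f(s)=C_\kappa(G_{a+su}(z))$ satisfies $f(0)=f'(0)=0$ and $|f'''|\lesssim|\kappa||u|^3$. Hence $f'(1)=2f(1)+O(|\kappa||u|^3)$. Since $f(1)\le0$,

$$u\cdot\nabla_\theta V=-2Y+O\big(|\kappa||u|^3+|c||u|\big).$$

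The next iterate is also in the ball, so $|\nabla_\theta V|\le2r_1/h$.

Wherever $|C_\kappa|\ge|C_c|$ we have $C_\psi\le0$. It follows that $\sigma(-C_\psi)|C_\kappa|\ge\frac12(|C_\kappa|-|C_c|)$ at every generated sample, and so $|\kappa||u|^2\lesssim Y+|c|$. Combining these bounds and absorbing the term $|u|Y$, we obtain

$$Y\lesssim|u|\,(h^{-1}+|c|),\qquad|\kappa||u|^2\lesssim Y+|c|. \tag{10}$$

The integrand of $B$ is nonpositive where $C_c\le0$. Elsewhere it is at most $\sigma(-C_\psi)C_c=\sigma(-C_\psi)(C_\psi+|C_\kappa|)$. Therefore $B\le1+Y$. By (10), lemma 5.3(a) and $r_1\ll r$, the sequence $c_k$ is bounded.

Now (10) shows that $|\kappa||u|^2$ is bounded. Hence $u\to0$, and then $Y\to0$. Because $\sigma(-C_\psi)\ge\sigma(-C_c)$ is bounded below, $|\kappa||u|^2\to0$. Thus $B\to0$, and eventually $|c|\le r$.

From then on $Y\gtrsim|\kappa||u|^2$, with a constant independent of the run. So (10) gives $|\kappa||u|\le K_0/h$. □

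**Lemma 5.5 (*Expansion across the support*)**

If $R$ is large enough in terms of $h$, the set of points whose whole forward orbit lies in $\mathcal R_R$ is Lebesgue-null.

*Proof:* Use the coordinates $u$ and $\zeta=(t,c,\kappa)$. Take two such points whose differences satisfy $|\Delta\zeta|\le|\Delta u|$, and let $R'\ge R$ be the value of $|\kappa|$ at one of them. Write $O_h(1)$ for bounds that may depend on $h$ but not on $R'$.

Join the points by a segment in these coordinates. Along it, $\kappa\in\mathcal K$, $\big||\kappa|-R'\big|\le1$ and $|\kappa||u|=O_h(1)$.

The function $\nabla C_\kappa(G_{t+g(t)+u}(z))$ vanishes at $u=0$, so both it and its $t$-derivative are $O(|\kappa||u|)$. Consequently, all first derivatives of $\nabla_\psi L$ and the $\zeta$-derivatives of $\nabla_\theta V$ are $O_h(1)$. The remaining derivative is

$$\partial_u\nabla_\theta V=\mathbb E\big[\sigma(-C_\psi)H_Z(\kappa)\big]\Big|_{T^\perp}+O(r_1R')+O_h(1).$$

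The weights $\sigma(-C_\psi)$ lie between a positive constant and $1$. We integrate along the segment and use (9) and $|Dg|\lesssim r_1$. After one step the differences satisfy

$$|\Delta u'|\ge\big((\alpha-Kr_1)hR'-O_h(1)\big)|\Delta u|,\qquad|\Delta\zeta'|\le\big(Kr_1hR'+O_h(1)\big)|\Delta u|.$$

Take $r_1$ small, independently of $h$, and then $R$ large. We get $|\Delta\zeta'|\le|\Delta u'|$ and $|\Delta u'|\ge2|\Delta u|$. This can be iterated, and $u$ stays bounded, so the two points coincide.

Distinct points of the set therefore satisfy $|\Delta u|<|\Delta\zeta|$. The set lies in a Lipschitz graph over $\zeta$, which is null because $T^\perp\ni\mu$ is nontrivial. □

*Proof of theorem 3.3(2):* We finish as in saddle-avoidance arguments [15]. The update map (2) is real-analytic on $\mathbb R^{p+m}$, and its Jacobian determinant at the origin is nonzero for small $h$. Its critical set is therefore null, so preimages of null sets are null. By lemma 5.4, every initialization with $\limsup_k|\theta_k|<r_1$ lies in one of the countably many iterated preimages of the null set in lemma 5.5. □

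*Proof of proposition 3.4:* Let $R$ be a large constant, to be fixed in the second phase independently of $h$.

*First phase: $|\kappa|\le R$.* The field acting on $w=(\theta,c)$ is the matrix (4) applied to $w$, up to an error $O(\delta+(\omega+|w|)|w|)$. Here $B=A/2$ and $H=-\frac12\mathbb EH_Z(\kappa-\kappa_0)\succeq0$. The common Lyapunov function of (4) gives $|w_k|\le K_R\,\delta$, up to and including the first time that $|\kappa_k|>R$.

*Second phase.* From then on $|\kappa|\gtrsim R$ by (8), and $\kappa\in\mathcal K$. Put $\ell:=|\kappa||u|$. The gradient of $C_\kappa(G_\theta(z))$ vanishes at $a$, so at $\theta$ it equals $H_z(\kappa)u+O(|\theta|\ell)$. With (3) and (9), one step therefore gives

$$u'=(I-h\tilde H)u+h\,O(|\xi|+|\theta|\ell),\qquad\xi'=\xi+hX(\xi)+h\,O(|u|+|\theta|\ell),$$

where $\tilde H$ is symmetric with eigenvalues $\asymp|\kappa|$. Also $|\kappa'|\le|\kappa|+Kh|u|^2$ by (7).

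Suppose that $|\theta|+|c|$ is small and that $h|\kappa|\le\alpha_2$ for a small constant $\alpha_2$. Using (5) and the norm from the proof of theorem 3.2,

$$\ell'\le(1-\alpha h|\kappa|)\ell+Kh|\kappa|\,\|\xi\|,\qquad\|\xi'\|\le(1-\alpha h)\|\xi\|+Kh\big(\delta+(R^{-1}+|\theta|)\ell\big),$$

with $\alpha,K$ independent of $R$. Fix $R\ge4K^2/\alpha^2$. For any fixed $K_1\ge4K/\alpha$ and small $\delta$, these inequalities preserve the region

$$\|\xi\|\le K_1\delta,\qquad\ell\le KK_1\delta/\alpha .$$

Choose $K_1$ so that the region contains the endpoint of the first phase.

*Conclusion.* The first two bounds of the proposition thus hold as long as $h|\kappa|\le\alpha_2$. During this time, (7) shows that $(1+|\kappa|)^3$ grows by $O(h\delta^2)$ per step. This proves the upper bound on $\kappa_k$. It also shows that $h|\kappa_k|\le\alpha_2$ for all $k\le\alpha h^{-4}\delta^{-2}$.

In this range the weights in (8) are bounded below. So $h\sum_{j<k}e(\theta_j)^2$ and $\max_{j\le k}|\kappa_j|$ are both $O(1+|\kappa_k|)$. By (6) and Cauchy–Schwarz,

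$$|\mu|hk\lesssim1+(1+|\kappa_k|)^{3/2}(hk)^{1/2}.$$

This gives the lower bound when $hk\ge1$. For $hk<1$ it is trivial. □

### 5.3 Proofs about the Convergent Objectives

*Proof of proposition 3.5:* Normalize $|\rho|=1$ and put $\delta_1:=\delta+\|\hat\Gamma-\Gamma\|$. By lemma 3.1 and the central limit theorem, with probability tending to one,

$$|\mu|\ge n^{-1/2}/\log n,\qquad\delta_1\le n^{-1/2}\log n .$$

Freeze $\kappa=s\rho$ with $|s|\le s_0$, a small constant. The Jacobian in $(\theta,c)$ is close to (4) with $H=0$. So the equations for $\theta$ and $c$ have a solution $(\theta(s),c(s))$, which is $O(\delta)$ together with its $s$-derivative.

The point $(a^\circ,c^\circ)$ solves these equations up to the residual $(\mu,0)$, so $|u(s)|\lesssim|\mu|$. The proof of theorem 3.2 applies with $\kappa$ frozen and gives the reverse bound. Thus $e(\theta(s))\asymp|\mu|$.

It remains to study $\mathcal D(s):=\rho\cdot\nabla_\psi L$ along this curve. Choose $\nu\in N\cap F^\perp$ as in (A5), depending linearly on $\theta$. Since $\nu\cdot\nabla_\psi L=0$, the number $\mathcal D$ is the variation of $L$ in the direction $\chi=C_\rho-\frac12C_\nu$. For $x=G_0(z)$, $y=G_\theta(z)$ and $v=\nabla C_\nu(x)$, Taylor expansion gives

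$$\chi(x)=0,\qquad\chi(y)=O(\delta^3),\qquad\nabla\chi(x)=-\tfrac12v,\qquad\nabla\chi(y)=\tfrac12v+O(\delta^2),$$

$$\nabla C_\psi(y)=\nabla C_c(x)+sv+O(\delta^2).$$

Because $\gamma_1=\gamma_2$, the leading terms containing $\nabla C_c$ cancel, and

$$\mathcal D(s)=-\tfrac{\gamma_2}2\,s\,\mathbb E|v|^2+O(\delta_1^3).$$

The remainder is a smooth function vanishing to third order in $(\theta,c)$, plus a quadratic form with coefficients $O(\delta_1)$. Its $s$-derivative is therefore also $O(\delta_1^3)$.

On $M$ we have $\nabla^2C_\rho\succeq0$. Together with (9), this shows that the quadratic form $\theta\mapsto\mathbb E|v|^2$ has kernel $T$. Since $\Pi_{T^\perp}\theta=u+O(\delta^2)$, we get $\mathbb E|v|^2\asymp|\mu|^2$, with $s$-derivative $O(\delta^2)$. Hence $\mathcal D$ has a zero $s^*=O(\delta_1^3/|\mu|^2)$, and $\mathcal D'(s^*)<0$ for large $n$.

At this stationary point, the row and column of the Jacobian that belong to $s$ are $O(\delta)$. So one eigenvalue is real and close to $0$, and the others are close to those of the Hurwitz $(\theta,c)$ block. By the Schur complement formula, the full determinant is $\mathcal D'(s^*)$ times the determinant of that block. The small eigenvalue is therefore negative, and all eigenvalues satisfy $|1+h\lambda|<1$ for $h\le h_0$. □

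*Proof of theorem 3.7:* For $\hat P=P$, the Jacobian at $(0,\kappa^*,\kappa^*)$ is

$$\mathcal J(\theta,\psi,\bar\psi)=\Big(-H\theta+\tfrac12A^T\psi,\ \ -\tfrac12A\theta-\tfrac12\Sigma\psi-\bar\gamma\Gamma(\psi-\bar\psi),\ \ \beta(\psi-\bar\psi)\Big).$$

In case (a), $H=0$. In case (b), $H\succeq0$ has kernel $T$ by (9).

*Spectrum.* For an eigenvector with eigenvalue $\lambda$ and $\operatorname{Re}\lambda\ge0$, we have $\psi-\bar\psi=\frac\lambda{\lambda+\beta}\psi$ and

$$\operatorname{Re}\lambda\,(|\theta|^2+|\psi|^2)+\langle\theta,H\theta\rangle+\tfrac12\langle\psi,\Sigma\psi\rangle+\bar\gamma\operatorname{Re}\tfrac\lambda{\lambda+\beta}\,\langle\psi,\Gamma\psi\rangle=0 .$$

Every term is nonnegative, so every term vanishes.

Suppose $\lambda\ne0$. In case (a) we get $\psi\in F$, so $\lambda\theta=\frac12A^T\psi=0$. In case (b) we get $\theta\in T$ and $\lambda\theta=\frac12A^T\psi\in T^\perp$. In both cases $\theta=0$, and the second row then gives $\psi=0$, a contradiction.

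If $\lambda=0$, then $\Sigma\psi=0$, so $A\theta=0$ and $\theta=0$. Thus

$$\ker\mathcal J=\{(0,\eta,\eta):\eta\in N_0\},\qquad N_0:=N\cap\ker A^T.$$

The left null vector $(0,\eta,\frac{\bar\gamma}\beta\Gamma\eta)$ pairs positively with $(0,\eta,\eta)$. So the eigenvalue $0$ is semisimple, and all other eigenvalues have negative real part.

*Stationary points.* For small $\eta\in N_0$, we look for a stationary point of the form

$$\theta=t+g(t),\qquad\psi=\bar\psi=\kappa^*+\eta+\psi_1,\qquad\psi_1\perp N_0.$$

Both $\hat P$ and $Q_\theta$ are then supported in $M$, and the penalty has zero gradient. Hence $\Pi_N\nabla_\psi L=0$ holds automatically.

There remain $p+m-\dim N$ equations. By (A2), $\dim N-\dim N_0=p-\dim T$, so this equals the number of unknowns $(t,\psi_1)$. A solution of the linearized equations gives an element of $\ker\mathcal J$, and is therefore zero.

The implicit function theorem now yields a manifold of stationary points parametrized by $\eta$, all with $\theta\in\Theta$. The residual at $(t,\psi_1)=0$ is $(0,\frac12b)$, so $|\theta|\lesssim\delta$ on this manifold.

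*Convergence.* Near $(0,\kappa^*,\kappa^*)$, the manifold is a graph over $\ker\mathcal J$ with values in the stable subspace of $\mathcal J$. Its $C^1$ norm tends to $0$ with $\omega$.

Let $y_k$ be the displacement of the iterate from this graph along the stable subspace. The training field equals $\mathcal Jy_k+O(\epsilon|y_k|)$, where $\epsilon$ can be made arbitrarily small by shrinking the neighborhood and $\omega_0$. In a Lyapunov norm, $\|y_{k+1}\|\le(1-\alpha h)\|y_k\|$, and step $k$ has length $O(h|y_k|)$.

The total path length is thus $O(|y_0|)$. A run started in a smaller neighborhood never leaves the larger one, and it converges at the stated rate to a point of the manifold. □
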